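\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rmn}{\R^{m\times n}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\lip}{lip}

\title{Inner distances in rank constraint sets\\ and implications for regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a detour may be needed to join two $m\times n$ matrices of rank at most $s$
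without leaving that set. For all $1\le s<\min\{m,n\}$, the largest ratio of the length of a shortest
path to the Frobenius distance between its endpoints is
$\sqrt2\,\sin\bigl(\pi/(2\sqrt2)\bigr)=1.26716\ldots$
The bound in the literature is $2\sqrt2$. We also find the exact worst case for a given distance and a
given lower bound on the $s$-th singular values. This is a sharp form of the prox-regularity of rank
constraint sets, and it remains meaningful at the points where prox-regularity fails. The same
constant is optimal for manifolds of fixed rank, for semidefinite matrices of bounded rank, and for the
group of matrices with positive determinant.
\end{abstract}

\section{Introduction}
Methods that work directly with the set $S$ of matrices of rank at most $s$ rely on its resemblance to
a convex set. Luke \cite{Luke} gave an elementary proof that $S$ is prox-regular at its points of rank
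$s$ (see also \cite{LM}), and showed that at all other points it has no nonzero proximal normal. He
also drew a distinction between regularity near a point and regularity in the large. These results do
not say how serious the loss of regularity at points of lower rank is, or whether it grows with the
rank deficiency and the size of the matrices.

There is a form of prox-regularity in which this can be measured. It says that nearby points at
distance $\delta$ can be joined within the set by a path of length $\delta+O(\delta^3)$
\cite{Lytchak,BLW}. Lengths of paths make sense at every point of $S$ and at every scale, so we ask:
\emph{what exactly is the longest detour that a rank constraint can force?}

The answer, Theorem \ref{t:main}, depends neither on the size of the matrices nor on $s$. Among pairs in
$S$ at distance $\delta$ whose $s$-th singular values have mean at least $\sigma$, the greatest length of
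a shortest path is
\begin{equation}\label{e:answer}
\begin{cases}
\displaystyle 2\sigma\sin\Bigl(\frac1{\sqrt2}\arcsin\frac{\delta}{\sqrt2\,\sigma}\Bigr)
&\text{if }\delta\le\sqrt2\,\sigma,\\[2ex]
\Lambda_*\delta&\text{if }\delta\ge\sqrt2\,\sigma,
\end{cases}
\qquad\text{where }\ \Lambda_*:=\sqrt2\,\sin\frac{\pi}{2\sqrt2}.
\end{equation}
In the first regime we identify all extremal pairs. The second regime shows that, by this measure, all
points of rank less than $s$ are equally singular. For sparse vectors the corresponding constant is
$\sqrt2$, so the matrix constraint is closer to convex than the vector constraint that it generalizes.

The closest earlier work comes from singularity theory. Katz, Katz, Kerner and Liokumovich \cite{KKKL}
proved that inner and Euclidean distances are equivalent on the singular square matrices and on the
matrices of positive determinant. Kerner, Pedersen and Ruas \cite{KPR} treated every rank, as well as
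symmetric and skew-symmetric matrices, with the constant $2\sqrt2$. A path of two segments already
lowers this to $\sqrt2$ for $S$ (Remark \ref{r:vector}). The geodesic equations and the curvature of the
manifold of rank $s$ matrices can be found in \cite{FL}. That curvature is unbounded near matrices of
lower rank, so it gives no uniform estimate. For $s=1$ the geodesics are explicit \cite{SVV,JSVV}, and
\eqref{e:answer} can be derived from them. For general $s$ we know of no formula for the geodesics and of
no earlier determination of the constant.

Our proof starts from balanced factorizations aligned by an orthogonal Procrustes problem, a standard
tool in low rank recovery \cite{Tu,GJZ}. Interpolating such factors linearly, as one does for
Bures--Wasserstein geodesics \cite{MA}, gives a curve that is slightly too long. The new step is to
correct it by a matrix-valued weight obtained from a Lyapunov equation. The speed of the corrected curve
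can be compared with that of a single geodesic in the cone of symmetric $2\times2$ matrices of rank one.
This is carried out in Section \ref{s:geometry}. Section \ref{s:implications} treats related constraint
sets and the passage from local to global Lipschitz estimates.

\section{Notation}\label{s:notation}
Spaces of matrices carry the inner product $\ip yx:=\Tr(y^Tx)$ and the Frobenius norm $\|\cdot\|$.
We put $r:=\min\{m,n\}$, fix an integer $s$ with $1\le s<r$, and write
\[
S:=\{x\in\Rmn\mid\rank(x)\le s\},\qquad S^\circ:=\{x\in\Rmn\mid\rank(x)=s\}.
\]
The excluded values $s=0$ and $s=r$ give linear spaces. The singular values
$\sigma_1(x)\ge\dots\ge\sigma_r(x)$ are $1$-Lipschitz functions of $x$. For symmetric matrices,
$B\preceq A$ means that $A-B$ is positive semidefinite. Standard facts of matrix analysis are taken from
\cite{HJ}. As in \cite{Luke}, $d_S$ is the distance to $S$, $P_S$ is the set-valued projection, and $S$ is
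called \emph{prox-regular} at a point if $P_S$ is single-valued near that point.

\begin{defn}[inner distance and distortion]
For $x,y$ in a subset $\Omega$ of a Euclidean space, $\ell_\Omega(x,y)$ is the infimum of the lengths of
curves in $\Omega$ from $x$ to $y$. The \emph{distortion} of $\Omega$ is the supremum of
$\ell_\Omega(x,y)/\|x-y\|$ over distinct $x,y\in\Omega$.
\end{defn}
The term is Gromov's \cite{Gromov}. A closed set has distortion $1$ precisely when it is convex. Curves of
finite length will always be given a Lipschitz parametrization.

\begin{defn}[admissible pairs]\label{d:adm}
Let $\sigma\ge0$ and $\delta>0$. A pair $x,y\in S$ is \emph{$(\sigma,\delta)$-admissible} if
\[
\|x-y\|=\delta\quad\text{and}\quad\sigma_s(x)+\sigma_s(y)\ge2\sigma.
\]
With $(\sigma,\delta)$ we associate the angle $\theta\in(0,\pi/2]$ and the numbers $\kappa$, $\Lambda(\theta)$
given by
\[
\sin\theta=\min\Bigl\{1,\frac{\delta}{\sqrt2\,\sigma}\Bigr\},\qquad
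\kappa:=\tan^2\frac\theta2,\qquad
\Lambda(\theta):=\frac{\sqrt2\,\sin(\theta/\sqrt2)}{\sin\theta},
\]
where $\theta:=\pi/2$ if $\sigma=0$.
\end{defn}
Thus $\Lambda(\pi/2)=\Lambda_*$, and the quantity in \eqref{e:answer} is $\Lambda(\theta)\delta$.

\section{Lengths of curves in lower level sets of the rank function}\label{s:geometry}
Fix $\sigma$ and $\delta$, and hence $\theta$ and $\kappa$. We first express the distance between two points
of $S$ through $s\times s$ matrices. The factors below are those of \cite{Tu,GJZ}, where related
inequalities appear. We need an exact identity.

\begin{lemma}[aligned factors]\label{t:factors}
For every $(\sigma,\delta)$-admissible pair there are $U,X\in\R^{m\times s}$ and $V,Y\in\R^{n\times s}$ with
\[
x=(U+X)(V+Y)^T,\qquad y=(U-X)(V-Y)^T,
\]
and $s\times s$ matrices $A,B,E,C$, the first three symmetric, with
\begin{equation}\label{e:gram}
\begin{aligned}
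U^TU&=A+E,&\quad V^TV&=A-E,&\quad U^TX&=C,\\
X^TX&=B-E,& Y^TY&=B+E,& Y^TV&=C,
\end{aligned}
\end{equation}
such that the following hold.
\begin{enumerate}
\item[(i)] The matrix $w:=\frac12(x-y)=UY^T+XV^T$ satisfies
\begin{equation}\label{e:w}
\tfrac12\|w\|^2=\Tr(AB)+\|C\|^2+\|E\|^2.
\end{equation}
\item[(ii)] $A+B\succeq\sigma I$ and $0\preceq B\preceq\kappa A$.
\item[(iii)] There is a symmetric matrix $J$ with $0\preceq J\preceq I$ and $\kappa(AJ+JA)=2B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Singular value decompositions give factorizations $x=U_+V_+^T$ and $y=U_-V_-^T$ with $s$ columns and
$U_\pm^TU_\pm=V_\pm^TV_\pm$. The least eigenvalues of these Gram matrices are $\sigma_s(x)$ and
$\sigma_s(y)$. Multiplying $U_-$ and $V_-$ on the right by the same orthogonal matrix preserves these
properties. By the polar decomposition we may therefore assume that
\[
K:=U_+^TU_-+V_+^TV_-
\]
is symmetric and positive semidefinite. Define $U,X,V,Y$ by $U_\pm=U\pm X$ and $V_\pm=V\pm Y$. The equality
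of the Gram matrices and the symmetry of $K$ read
\begin{align*}
U^TU+X^TX&=V^TV+Y^TY,\\
U^TX+X^TU&=Y^TV+V^TY,\\
U^TX-X^TU&=Y^TV-V^TY.
\end{align*}
These give \eqref{e:gram} with $A:=\frac12(U^TU+V^TV)$ and $B:=\frac12(X^TX+Y^TY)$.

(i) By \eqref{e:gram},
\[
\|w\|^2=\Tr\bigl((A+E)(B+E)\bigr)+\Tr\bigl((B-E)(A-E)\bigr)+2\Tr(CC^T),
\]
which is \eqref{e:w}.

(ii) We have $H:=A+B=\frac12(U_+^TU_++U_-^TU_-)\succeq\sigma I$ and $2(A-B)=K\succeq0$. This settles the case
$\theta=\pi/2$, where $\kappa=1$. Otherwise $\sigma>0$ and $\delta=\sqrt2\,\sigma\sin\theta$. The eigenvalues
$\nu_i$ of $N:=H^{-1/2}BH^{-1/2}$ lie in $[0,\frac12]$. In an orthonormal eigenbasis of $N$ we obtain from
\eqref{e:w}, for every $i$,
\[
\frac{\sigma^2\sin^2\theta}{4}=\frac{\delta^2}8\ge\Tr(AB)=\Tr\bigl((I-N)HNH\bigr)
=\sum_{k,l}(1-\nu_k)\nu_lH_{kl}^2\ge\sigma^2\nu_i(1-\nu_i).
\]
Hence $\nu_i\le\sin^2(\theta/2)$. So $B\preceq\sin^2(\theta/2)(A+B)$, that is, $B\preceq\kappa A$.

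(iii) By (ii), $B$ vanishes on $\ker A$, so $e^{-tA}Be^{-tA}$ decays exponentially as $t\to\infty$. Put
\begin{equation}\label{e:J}
J:=\frac2\kappa\int_0^\infty e^{-tA}Be^{-tA}\,dt.
\end{equation}
Integrating the derivative of the integrand gives $\kappa(AJ+JA)=2B$. By (ii) again,
$0\preceq J\preceq2\int_0^\infty Ae^{-2tA}dt\preceq I$.
\end{proof}

Next we describe the curve that serves for comparison. For $|\phi|\le\theta/2$ put
\begin{equation}\label{e:model}
q(\phi):=\frac{\cos^2\phi}{\cos(\sqrt2\,\phi)},\qquad
f:=\frac{q(\phi)}{q(\theta/2)},\qquad
\tau:=\frac{f\tan\phi}{\sqrt\kappa}.
\end{equation}

\begin{lemma}[the model geodesic]\label{t:model}
The equations \eqref{e:model} define $f$ as a smooth even function of $\tau\in[-1,1]$ with
$\frac45\le f\le1$ and $f(\pm1)=1$. With primes denoting derivatives in $\tau$, set
\[
\eta:=\frac{f'}{\kappa},\qquad g:=\Bigl(\frac{\tau^2}{f}\Bigr)',\qquad
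\gamma(j):=\Bigl(\frac{\tau^2}{1-(1-f)j}\Bigr)'\quad(0\le j\le1).
\]
Then
\begin{enumerate}
\item[(i)] $0<2\eta<g$ for $0<\tau\le1$;
\item[(ii)] $0\le\gamma(j)\le\bigl(1+\frac{1-j}4\bigr)g$ for $0<\tau\le1$ and $0\le j\le1$;
\item[(iii)] $\displaystyle\int_0^1\sqrt{1+\tfrac\kappa2(\eta^2+g^2)}\;d\tau=\Lambda(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The logarithmic derivative of $\tan(\sqrt2\phi)/\tan\phi$ is $\bigl(k(\sqrt2\phi)-k(\phi)\bigr)/\phi$, where
$k(u):=2u/\sin2u$ is strictly increasing on $(0,\pi/2)$. On $(0,\pi/4]$ this ratio therefore increases
strictly from $\sqrt2$ to
\begin{equation}\label{e:number}
\tan\frac{\pi}{2\sqrt2}=2.01\ldots<\frac3{\sqrt2}.
\end{equation}
Writing $t:=\tan\phi$, we conclude that
\[
\beta:=\frac{d\log q}{d\phi}=\sqrt2\tan(\sqrt2\phi)-2t
\quad\text{satisfies}\quad0<\beta<t\le1\qquad(0<\phi\le\pi/4).
\]
So $q$ is even and increasing on $[0,\pi/4]$, and $\phi\mapsto\tau$ is an odd diffeomorphism onto $[-1,1]$.
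Moreover, by \eqref{e:number},
\[
1\ge f\ge\frac{q(0)}{q(\pi/4)}=2\cos\frac{\pi}{2\sqrt2}>\sqrt{\frac8{11}}>\frac45.
\]

(i) For $\tau>0$ let $p:=\tau f'/f$. Since $d\log\tau/d\phi=\beta+(1+t^2)/t$,
\begin{equation}\label{e:p}
p=\frac{\beta t}{\beta t+1+t^2}\in(0,1),\qquad
\frac{p}{2-p}=\frac{\beta t}{\beta t+2+2t^2}\le\frac{t^2}{2+3t^2}\le\frac15.
\end{equation}
Now $g=(2-p)\tau/f$, $\eta=pf/(\kappa\tau)$ and $\kappa\tau^2=f^2t^2$. Hence $g,\eta>0$ and
\[
\frac\eta g=\frac{p}{(2-p)t^2}\le\frac1{2+3t^2}<\frac12.
\]

(ii) Let $f_j:=1-(1-f)j\in[f,1]$. Using $jf=f_j-(1-j)$ we find
\[
\gamma(j)=\frac{\tau}{f_j}\Bigl(2-p\,\frac{jf}{f_j}\Bigr)
=\frac{\tau}{f_j}\Bigl(2-p+p\,\frac{1-j}{f_j}\Bigr).
\]
This is nonnegative and at most $g\bigl(1+\frac{p}{2-p}\cdot\frac{1-j}{f}\bigr)$. Now apply \eqref{e:p} and
$f\ge\frac45$.

(iii) We compute in two ways the length of the curve
\[
\zeta:=\begin{pmatrix}f&\sqrt\kappa\,\tau\\ \sqrt\kappa\,\tau&\kappa\tau^2/f\end{pmatrix}
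=\rho\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix}\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix}^{T},
\qquad\rho:=\frac{1}{q(\theta/2)\cos(\sqrt2\phi)}.
\]
The first expression gives $\|\zeta'\|^2=2\kappa\bigl(1+\frac\kappa2(\eta^2+g^2)\bigr)$, so the length is
$2\sqrt{2\kappa}$ times the integral in (iii). The second gives $\|d\zeta\|^2=d\rho^2+2\rho^2d\phi^2$. Thus
$\zeta$ has the same length as the plane curve $\rho\,e^{\mathrm i\sqrt2\phi}$, which is a vertical segment of
length
\[
\frac{2\tan(\theta/\sqrt2)}{q(\theta/2)}=\frac{2\sin(\theta/\sqrt2)}{\cos^2(\theta/2)}
=2\sqrt{2\kappa}\,\Lambda(\theta).\qedhere
\]
\end{proof}

We now transplant the model into $S$. The scalar weight $f$ cannot be used as it stands, since it would
also move a large part that $x$ and $y$ may have in common. The matrix $J$ applies the weight only to the
extent that the factors of $x$ and $y$ differ.

\begin{propn}[short curves in $S$]\label{t:upper}
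For a $(\sigma,\delta)$-admissible pair $x,y$, and with the notation of Lemmas \ref{t:factors} and
\ref{t:model}, put
\begin{equation}\label{e:curve}
F:=I-(1-f)J,\qquad z(\tau):=(UF+\tau X)F^{-1}(VF+\tau Y)^T\qquad(-1\le\tau\le1).
\end{equation}
Then $z$ is a smooth curve in $S$ from $y$ to $x$ of length at most $\Lambda(\theta)\delta$.
\end{propn}

\begin{proof}
We have $F\succeq\frac45I$ and $F(\pm1)=I$. So $z$ is smooth, has rank at most $s$, and has the stated
endpoints. Expanding the product gives $z=UFV^T+\tau w+\tau^2XF^{-1}Y^T$. Therefore
\[
z'=w+v,\qquad v:=\kappa\eta\,UJV^T+XGY^T,\qquad G:=(\tau^2F^{-1})'=\gamma(J),
\]
and $v$ is an odd function of $\tau$. We claim that
\begin{equation}\label{e:key}
\|v\|^2\le\tfrac\kappa2(\eta^2+g^2)\|w\|^2\qquad(0<\tau\le1).
\end{equation}
Granting this, Lemma \ref{t:model}(iii) bounds the length of $z$:
\begin{equation}\label{e:length}
\int_0^1\bigl(\|w+v\|+\|w-v\|\bigr)d\tau\le2\int_0^1\sqrt{\|w\|^2+\|v\|^2}\,d\tau
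\le2\|w\|\Lambda(\theta)=\Lambda(\theta)\delta.
\end{equation}

To prove \eqref{e:key} we work in an orthonormal eigenbasis of $J$. Let $j_1,\dots,j_s\in[0,1]$ be the
eigenvalues and $\mu_{ik}:=\frac12(j_i+j_k)$. The Lyapunov equation says that $B_{ik}=\kappa\mu_{ik}A_{ik}$, so
\[
\Tr(AB)=\kappa\sum_{i,k}\mu_{ik}A_{ik}^2.
\]
We estimate the three terms in $\|v\|^2$ separately. First, by \eqref{e:gram},
\[
\|UJV^T\|^2=\Tr\bigl((A+E)J(A-E)J\bigr)=\Tr(AJAJ)-\|J^{1/2}EJ^{1/2}\|^2.
\]
Since $j_ij_k\le\mu_{ik}$, it follows that
\begin{equation}\label{e:first}
\|UJV^T\|^2\le\sum_{i,k}j_ij_kA_{ik}^2\le\sum_{i,k}\mu_{ik}A_{ik}^2=\kappa^{-1}\Tr(AB).
\end{equation}
Second, Lemma \ref{t:model}(ii) and the inequality of arithmetic and geometric means give
\[
\mu_{ik}\gamma(j_i)\gamma(j_k)\le g^2\mu_{ik}\Bigl(1+\frac{1-\mu_{ik}}4\Bigr)^2
\le g^2\mu_{ik}(2-\mu_{ik})\le g^2.
\]
As $G\succeq0$, the term containing $E$ can be dropped as before, and
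\begin{equation}\label{e:second}
\|XGY^T\|^2\le\Tr(BGBG)=\kappa^2\sum_{i,k}\mu_{ik}^2\gamma(j_i)\gamma(j_k)A_{ik}^2\le\kappa g^2\Tr(AB).
\end{equation}
Third, $0\preceq J\preceq I$ and $0\preceq G\preceq\frac54gI$, so
\begin{equation}\label{e:third}
\ip{UJV^T}{XGY^T}=\Tr(JCGC)\le\|JCG\|\,\|C\|\le\tfrac54g\|C\|^2.
\end{equation}
Together, \eqref{e:first}--\eqref{e:third} yield
$\|v\|^2\le\kappa(\eta^2+g^2)\Tr(AB)+\frac52\kappa\eta g\|C\|^2$. Comparing with \eqref{e:w},
\begin{equation}\label{e:deficit}
\tfrac\kappa2(\eta^2+g^2)\|w\|^2-\|v\|^2\ \ge\
\kappa(g-2\eta)\bigl(g-\tfrac\eta2\bigr)\|C\|^2+\kappa(\eta^2+g^2)\|E\|^2.
\end{equation}
Both coefficients on the right are positive by Lemma \ref{t:model}(i). This proves \eqref{e:key}.
\end{proof}

Our lower bounds rest on a comparison with polar coordinates in the plane.

\begin{lemma}[polar comparison]\label{t:polar}
Let $z$ be a curve on $[0,1]$, let $\rho\ge0$ be Lipschitz and let $\omega\ge0$ be integrable. If
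$\|\dot z\|^2\ge\dot\rho^2+\rho^2\omega^2$ almost everywhere and $\int_0^1\omega\ge\alpha\ge0$, then $z$ has
length at least $|\rho(0)-\rho(1)e^{\mathrm i\alpha}|$.
\end{lemma}
\begin{proof}
After multiplying $\omega$ by a constant in $[0,1]$ we may assume that $\int_0^1\omega=\alpha$. The plane curve
$\rho(t)\exp(\mathrm i\int_0^t\omega)$ then joins $\rho(0)$ to $\rho(1)e^{\mathrm i\alpha}$ with speed at most
$\|\dot z\|$.
\end{proof}

We also use the formula for distances on the Grassmannian \cite{EAS}: if $\Pi(t)$ is a curve of orthogonal
projectors of rank $s$, then $\int\|\dot\Pi\|/\sqrt2$ is at least the Euclidean norm of the vector of principal
angles between the ranges of its endpoints.

\begin{propn}[a lower bound for the inner distance]\label{t:lower}
Let $x,y\in S^\circ$. Let $a,b\in\R^s$ be the vectors of principal angles between their column spaces and
between their row spaces, and put $\alpha:=\min\{\pi,\sqrt{\|a\|^2+\|b\|^2}\}$. Then
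\[
\ell_S(x,y)\ge\bigl|\sigma_s(x)-\sigma_s(y)e^{\mathrm i\alpha}\bigr|.
\]
\end{propn}

\begin{proof}
Let $z$ be a curve in $S$ from $x$ to $y$ and let $\rho:=\sigma_s(z)$. If $\rho$ vanishes somewhere, then $z$ has
length at least $\sigma_s(x)+\sigma_s(y)$ and we are done. Otherwise the projectors $\Pi_1$ and $\Pi_2$ onto the
column and row spaces of $z$ are Lipschitz functions of $t$. Consider a time at which $z$, $\rho$, $\Pi_1$ and
$\Pi_2$ are differentiable. Differentiating $z=\Pi_1z\Pi_2$ gives
\[
\dot z=\dot\Pi_1z+\Pi_1\dot z\,\Pi_2+z\dot\Pi_2.
\]
The summands are mutually orthogonal because $\Pi_i\dot\Pi_i\Pi_i=0$. From $zz^T\succeq\rho^2\Pi_1$ we get
$\|\dot\Pi_1z\|^2\ge\rho^2\|\dot\Pi_1\Pi_1\|^2=\frac12\rho^2\|\dot\Pi_1\|^2$, and similarly for the last summand.
For $h$ of either sign,
\[
\rho(t+h)\ge\sigma_s\bigl(\Pi_1(t)z(t+h)\Pi_2(t)\bigr)\ge\rho(t)-|h|\,\|\Pi_1\dot z\,\Pi_2\|-o(|h|),
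\]
so $|\dot\rho|\le\|\Pi_1\dot z\,\Pi_2\|$. Hence $\|\dot z\|^2\ge\dot\rho^2+\rho^2\omega^2$ with
$\omega^2:=\frac12(\|\dot\Pi_1\|^2+\|\dot\Pi_2\|^2)$. Minkowski's inequality gives
$\int\omega\ge\sqrt{\|a\|^2+\|b\|^2}\ge\alpha$, and Lemma \ref{t:polar} applies.
\end{proof}

The two bounds meet.

\begin{thm}[the longest detour]\label{t:main}
Let $1\le s<\min\{m,n\}$, $\sigma\ge0$ and $\delta>0$. Then
\[
\max\{\ell_S(x,y)\mid x,y\text{ is a $(\sigma,\delta)$-admissible pair}\}=\Lambda(\theta)\,\delta.
\]
In particular the distortion of $S$ equals $\Lambda_*$ and is attained. If $\delta\le\sqrt2\,\sigma$, the
maximizing pairs are, up to orthogonal changes of basis in $\R^m$ and $\R^n$, exactly the block diagonal
pairs
\begin{equation}\label{e:extremal}
x_\pm=\diag\bigl(D,\ \sigma u_\pm u_\pm^T,\ 0\bigr),\qquad
u_\pm:=\bigl(\cos\tfrac\theta2,\ \pm\sin\tfrac\theta2\bigr)^T,
\end{equation}
where $D\succeq\sigma I$ is diagonal of size $s-1$.
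\end{thm}

\begin{proof}
The upper bound is Proposition \ref{t:upper}. Let $\delta\le\sqrt2\,\sigma$. The pair \eqref{e:extremal} has
$\sigma_s(x_\pm)=\sigma$ and $\|x_+-x_-\|=\sqrt2\,\sigma\sin\theta=\delta$. Its column spaces have the single
nonzero principal angle $\theta$, and so do its row spaces. Proposition \ref{t:lower} with
$\alpha=\sqrt2\,\theta$ gives
\[
\ell_S(x_+,x_-)\ge2\sigma\sin(\theta/\sqrt2)=\Lambda(\theta)\delta.
\]
If $\delta>\sqrt2\,\sigma$, use the same pair with $\sigma$ increased to $\delta/\sqrt2$. The statement on the
distortion is the case $\sigma=0$.

Conversely, let $\delta\le\sqrt2\,\sigma$ and let $x,y$ be a maximizing pair. Then equality holds in
\eqref{e:length}, hence in \eqref{e:key}. By \eqref{e:deficit} we have $C=E=0$, and since $\eta>0$ equality also
holds in \eqref{e:first}. Thus
\[
\bigl(j_i(1-j_k)+j_k(1-j_i)\bigr)A_{ik}^2=0\qquad\text{for all }i,k.
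\]
Here $A\succeq\frac12(A+B)\succ0$. It follows that every $j_i$ is $0$ or $1$ and that $A$ commutes with $J$.
Multiplying $U,X,V,Y$ on the right by one orthogonal matrix, we make $A$, $J$ and $B=\kappa AJ$ diagonal. Let
$h_i\ge\sigma$ be the diagonal entries of $A+B$. By \eqref{e:w},
\[
\frac{\sigma^2\sin^2\theta}4=\Tr(AB)=\frac{\kappa}{(1+\kappa)^2}\sum_{i:\,j_i=1}h_i^2
=\frac{\sin^2\theta}{4}\sum_{i:\,j_i=1}h_i^2.
\]
So exactly one index, say $i=s$, has $j_i=1$, and $h_s=\sigma$. By \eqref{e:gram} only the last column of $X$
is nonzero. The columns of $U$, followed by this column, are mutually orthogonal with squared lengths
\[
h_1,\ \dots,\ h_{s-1},\ \sigma\cos^2\tfrac\theta2,\ \sigma\sin^2\tfrac\theta2.
\]
The same holds for $V$ and $Y$. Normalizing these two systems and extending them to orthonormal bases puts
$x,y$ in the form \eqref{e:extremal}.
\end{proof}

The dichotomy of \cite{Luke} now takes a quantitative form.

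\begin{cor}[distortion at a point]\label{t:local}
For $\bar x\in S$, and with $x,y$ ranging over distinct points of $S$,
\[
\limsup_{x,y\to\bar x}\frac{\ell_S(x,y)}{\|x-y\|}=
\begin{cases}1&\text{if }\rank(\bar x)=s,\\ \Lambda_*&\text{if }\rank(\bar x)<s.\end{cases}
\]
\end{cor}
\begin{proof}
In the first case $\sigma_s$ is bounded away from zero near $\bar x$, and $\Lambda(\theta)\to1$ as $\theta\to0$.
In the second, work in singular bases of $\bar x$ and take \eqref{e:extremal} with $\theta=\pi/2$,
$D_{ii}=\max\{\sigma_i(\bar x),\sigma\}$ and $\sigma\downarrow0$.
\end{proof}

For small $\delta/\sigma$ the bound of Theorem \ref{t:main} is
$\delta+\delta^3/(24\sigma^2)+O(\delta^5/\sigma^4)$. To this order it agrees with the arc over a chord of
length $\delta$ in a circle of radius $\sigma$. That arc is not an upper bound, however. At
$\delta=\sqrt2\,\sigma$ it has length about $1.571\,\sigma$, while the true value is about $1.792\,\sigma$.

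\begin{remark}[simpler curves and sparse vectors]\label{r:vector}
Let $\Pi$ be the projector onto the column space of $x$. The segments from $x$ to $\Pi y$ and from $\Pi y$ to $y$
lie in $S$ and are orthogonal, so $\ell_S(x,y)\le\sqrt2\,\|x-y\|$. This path preserves diagonal matrices, and
for the set of $s$-sparse vectors its constant is optimal. Indeed, a curve in that set from
$e_1+\dots+e_s$ to $e_2+\dots+e_{s+1}$ must pass through a vector with fewer than $s$ nonzero entries, and so
has length at least $2$.

Linear interpolation of the factors amounts to taking $F\equiv I$ in \eqref{e:curve}. Since
$\|XY^T\|^2\le\Tr(B^2)\le\frac12\|w\|^2$, it gives the constant $\int_0^1\sqrt{1+2\tau^2}\,d\tau=1.2712\ldots$
\end{remark}

\begin{remark}[complex matrices]
The results of this section hold for complex matrices with the same proofs. One replaces transposes by
adjoints, orthogonal matrices by unitary ones, traces by their real parts, and squares of entries by
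squared moduli.
\end{remark}

\section{Consequences for problems with a rank constraint}\label{s:implications}

\subsection{Related constraint sets}
Riemannian methods for low rank problems, such as that of \cite{Vandereycken}, work on the manifold
$S^\circ$, whose Riemannian distance is $\ell_{S^\circ}$. The next result compares this distance with the
Frobenius distance, uniformly up to the boundary of the manifold.

\begin{cor}[matrices of fixed rank]\label{t:fixed}
Every $(\sigma,\delta)$-admissible pair $x,y\in S^\circ$ satisfies
$\ell_{S^\circ}(x,y)\le\Lambda(\theta)\delta$. The bound is attained, and $S^\circ$ has distortion $\Lambda_*$.
\end{cor}
\begin{proof}
The curve \eqref{e:curve} has the form $LR^T$, where $L$ and $R$ are smooth curves in $\R^{m\times s}$ and
$\R^{n\times s}$ whose endpoints have full column rank. Since $s<r$, the rank deficient matrices in either space
form a finite union of submanifolds of codimension at least $2$. By transversality, perturbations of $L$ and $R$
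that fix the endpoints and are arbitrarily small in $C^1$ avoid them. This proves the bound. It is attained
because the pairs \eqref{e:extremal} lie in $S^\circ$ and $\ell_{S^\circ}\ge\ell_S$.
\end{proof}

The construction also respects symmetry. Let $m=n$, and let $\Gamma\in\R^{s\times s}$ be either
$\diag(I_{s_+},-I_{s_-})$ or, for even $s$, the standard symplectic matrix. Put
\[
S_\Gamma:=\{L\Gamma L^T\mid L\in\R^{n\times s}\}\subset S.
\]
In the first case $S_\Gamma$ consists of the symmetric matrices with at most $s_+$ positive and at most $s_-$
negative eigenvalues. For $s_-=0$ this is the semidefinite rank constraint set. In the second case $S_\Gamma$
consists of the skew-symmetric matrices in $S$.

\begin{propn}[structured rank constraints]\label{t:structured}
Every $(\sigma,\delta)$-admissible pair $x,y\in S_\Gamma$ satisfies
$\ell_{S_\Gamma}(x,y)\le\Lambda(\theta)\delta$. In the symmetric case the bound is attained and $S_\Gamma$ has
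distortion $\Lambda_*$.
\end{propn}
\begin{proof}
By the spectral theorem, $x=U_+\Gamma U_+^T$ and $y=U_-\Gamma U_-^T$ with $U_\pm^TU_\pm$ diagonal and commuting
with $\Gamma$. We may thus begin the proof of Lemma \ref{t:factors} with $V_\pm=U_\pm\Gamma^T$. Since $\Gamma$ is
orthogonal and $\Gamma^2=\pm I$, every matrix of the form $N+\Gamma N\Gamma^T$ commutes with $\Gamma$, and $K$ has
this form. The commutant of $\Gamma$ is $\R^{s_+\times s_+}\oplus\R^{s_-\times s_-}$ or
$\mathbb C^{(s/2)\times(s/2)}$, so the orthogonal polar factor of $K$ can be chosen in it. The alignment then
preserves the relations $V_\pm=U_\pm\Gamma^T$.

Consequently $A$ and $B$ also have the form $N+\Gamma N\Gamma^T$. By \eqref{e:J}, both $J$ and $F$ commute with
$\Gamma$. The curve \eqref{e:curve} is therefore $L\Gamma L^T$ with $L=(UF+\tau X)F^{-1/2}$, and it lies in
$S_\Gamma$.

For attainment, change the signs of suitable entries of $D$, and if necessary of the $2\times2$ block, in
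\eqref{e:extremal}. This moves the pair into $S_\Gamma$ by an isometry of $S$, and
$\ell_{S_\Gamma}\ge\ell_S$.
\end{proof}

We can also give the best constant in the theorem of \cite{KKKL} on the set
$GL_n^+:=\{x\in\R^{n\times n}\mid\det x>0\}$.

\begin{thm}[matrices of positive determinant]
For every $n\ge2$ the distortion of $GL_n^+$ is $\Lambda_*$.
\end{thm}
\begin{proof}
Let $x,y\in GL_n^+$ and $\varepsilon>0$. The matrices of rank at most $n-2$ have codimension $4$ and $GL_n^+$ is
open. After an arbitrarily small displacement of $y$, the segment $[x,y]$ therefore avoids them. The determinant
is negative on finitely many open subsegments, whose endpoints have rank $n-1$. By Corollary \ref{t:fixed} we can
replace each of these by a curve of rank $n-1$ that is at most $\Lambda_*+\varepsilon$ times as long.

Every point $z$ of the resulting curve can be written as $Q_1\Sigma Q_2^T$, with $Q_1,Q_2\in SO(n)$ and
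$\Sigma\succeq0$ diagonal of rank at least $n-1$. With $\cof$ denoting the cofactor matrix,
\[
z+\lambda\cof z=Q_1(\Sigma+\lambda\cof\Sigma)Q_2^T\in GL_n^+\qquad\text{for all }\lambda>0.
\]
Letting $\lambda\downarrow0$ and then $\varepsilon\downarrow0$ shows that the distortion is at most $\Lambda_*$.

For the converse let $0<\varepsilon<1$, and let $z$ be a curve in $GL_n^+$ from $\diag(I_{n-2},1,\varepsilon)$ to
$\diag(I_{n-2},-\varepsilon,-1)$. Write its polar decomposition as $z=QP$, and put $W:=Q^T\dot Q$ and
$\rho:=(\sigma_{n-1}(z)^2+\sigma_n(z)^2)^{1/2}$. The symmetric and skew-symmetric parts of $Q^T\dot z$ are
\[
Z_1=\dot P+\tfrac12(WP-PW),\qquad Z_2=\tfrac12(WP+PW).
\]
Since $e^{hW/2}P(t+h)e^{-hW/2}=P(t)+hZ_1+o(h)$, the Hoffman--Wielandt inequality gives $|\dot\rho|\le\|Z_1\|$
almost everywhere. In an eigenbasis of $P$ the entries of $Z_2$ are $\frac12(\sigma_i(z)+\sigma_k(z))W_{ik}$, and
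$W_{ii}=0$. So $\|Z_2\|\ge\frac12\rho\|W\|$, and
\[
\|\dot z\|^2\ge\dot\rho^2+\tfrac14\rho^2\|\dot Q\|^2.
\]
Each of the last two columns of $Q$ travels on the unit sphere to its antipode, so
$\int\|\dot Q\|\ge\sqrt2\,\pi$. By Lemma \ref{t:polar} with $\alpha=\pi/\sqrt2$, the length of $z$ is at least
$2\sin(\pi/(2\sqrt2))=\sqrt2\,\Lambda_*$. Its endpoints are at distance $\sqrt2\,(1+\varepsilon)$, and
$\varepsilon$ is arbitrary.
\end{proof}

\subsection{From local to global estimates}
On a convex set a bound on the derivative of a mapping is a Lipschitz constant. Theorem \ref{t:main} gives the
exact loss in this principle on $S$, and shows that only the prox-regular points need to be inspected. For a
mapping $T$ from $S$ to a Euclidean space let
\[
\lip T(z):=\limsup_{y\to z,\ y\in S\setminus\{z\}}\frac{\|T(y)-T(z)\|}{\|y-z\|}.
\]
If $T$ is a smooth objective function and $z\in S^\circ$, this is the norm of the Riemannian gradient.

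\begin{cor}[mean value inequality and fixed point iterations]$~$
\begin{enumerate}
\item[(i)] If $T$ is continuous on $S$ and $\lip T\le c$ on $S^\circ$, then $T$ is Lipschitz on $S$ with constant
$\Lambda_*c$. The factor $\Lambda_*$ cannot be reduced, even for real-valued $T$.
\item[(ii)] If $T:S\to S$ satisfies $\lip T\le c<1$ on $S$, then $T$ has a unique fixed point $\bar x$, and
$\|T^k(x)-\bar x\|\le\Lambda_*c^k\|x-\bar x\|$ for all $x\in S$ and $k\ge1$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Let $z$ be a curve in $S^\circ$ parametrized by arc length. The continuous function
$t\mapsto\|T(z(t))-T(z(0))\|$ has upper Dini derivative at most $c$ everywhere. Hence
$\|T(x)-T(y)\|\le c\,\ell_{S^\circ}(x,y)$ on $S^\circ$. Corollary \ref{t:fixed} and the density of $S^\circ$ in $S$
give the estimate.

For sharpness take $T:=\ell_S(x_-,\cdot)$, with $x_\pm$ as in \eqref{e:extremal} for $\theta=\pi/2$. This function
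is continuous by Theorem \ref{t:main}, has $\lip T\le1$ on $S^\circ$ by Corollary \ref{t:local}, and satisfies
$T(x_+)-T(x_-)=\Lambda_*\|x_+-x_-\|$.

(ii) We have $\lip T^k\le c^k$ on $S$, so by (i) the mapping $T^k$ is Lipschitz with constant $\Lambda_*c^k$. For
large $k$ it is a contraction of the closed set $S$. Its unique fixed point is the unique fixed point of $T$, and
the estimate follows.
\end{proof}

\section{Conclusion}
Measured by the length of the detours it forces, a rank constraint set of any size and rank is exactly as far
from convex as the cone of positive semidefinite $2\times2$ matrices of rank at most one. The comparison holds at
every scale. Near points of rank $s$ it gives the best cubic estimate behind prox-regularity. At all other
points, and globally, it gives the constant $\Lambda_*$. A curve meeting the bound is computed from two singular
value decompositions, one polar decomposition of size $s$ and one Lyapunov equation of size $s$.

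We have determined the worst case and not the inner distance of every pair, for which Propositions
\ref{t:upper} and \ref{t:lower} in general leave a gap. We have also not classified the maximizing pairs when
$\delta>\sqrt2\,\sigma$. For $s\ge2$, for instance, we do not know whether two orthogonal projectors of rank $s$
with mutually orthogonal ranges attain the ratio $\Lambda_*$.

\end{document}
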